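# Near-Optimal Approximate Matrix Multiplication and Join Aggregation over Sliding Windows of Entrywise Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sketches for approximate matrix multiplication (AMM) over a sliding window assume that matching columns of the two factors arrive complete and together. If the factors come from separate streams, this means that a join has already been computed, which may require storing the window.

We introduce Co-Occurring Samples (COS), a one-pass randomized sketch that removes this assumption and applies to every fixed join query, cyclic or not. Take a fractional edge cover of the query with weights $1/p_1,\dots,1/p_q\in(0,1]$, and let $p=\max\{2,p_1,\dots,p_q\}$. Each relation is summarized separately in $\tilde O(\epsilon^{-p})$ words, with polylogarithmic amortized update time. The window and an arbitrary bounded aggregate of the joined records can be specified at query time. The error is at most $\epsilon\prod_a\|f_a\|_{p_a}$, where $f_a$ is the frequency vector of relation $a$ in the window. This is an $\epsilon$-fraction of the weighted AGM bound for that cover.

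Updates have bounded positive integer weights, and the stream and query must be independent of the sketch's randomness. A relation with $p_a>2$ must not repeat a key within a window. We prove that this last condition is necessary, and that the exponent $p$ is optimal for every query and every such cover. As a special case, AMM over sufficiently long windows of entrywise updates without cancellation takes $\tilde\Theta((d_x+d_y)/\epsilon^2)$ space.

## 1 Introduction

The product $XY^T$ records how the features of one data source co-occur with those of another. For streams, Co-occurring Directions [5] approximates it within $\epsilon\|X\|_F\|Y\|_F$ in spectral norm using $O((d_x+d_y)/\epsilon)$ words. Xian et al. [1] and Yao et al. [2] extended this guarantee to sliding windows, building on [3]. They pay only a factor logarithmic in the range of column norms. AeroSketch [4] later reduced the update time.

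All of these algorithms receive a matched pair $(x_t,y_t)$ at each step. Yet searches and clicks, or posts and reactions, are logged separately and matched by a key such as a user identifier. A column of $X$ then accumulates over many events, and its partner in $Y$ arrives at other times. The product is a join aggregate. The same difficulty arises with three or more streams, and with conditions such as "the click followed the search within a minute."

Earlier work handles parts of this problem.

- **Linear sketches** give Frobenius-type error for binary joins [6, 7], acyclic joins [8], cyclic patterns [9, 10] and matrix products [11]. They do not expire data or accept arbitrary predicates after the data has passed. Saving them at checkpoints, as in smooth histograms [12], supports windows but raises $\epsilon^{-2}$ to $\epsilon^{-4}$. This overhead has been removed for scalar frequency moments [13, 14].
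- **Coordinated samples** [15, 16, 17] accept late predicates. For two inputs whose frequencies or column norms are available, they match the error of linear sketches [18, 19].
- **One-way protocols** for an inner product between $\ell_p$ and its dual have optimal exponent $\max\{2,p\}$ when the sender holds its whole vector [20].

We know of no earlier one-pass summary that combines a product-of-norms guarantee with arbitrary predicates for general joins, even without windows.

Our sketch, **COS** (**C**o-**O**ccurring **S**amples), has these properties. It routes each relation's updates into *boxes*, each containing only logarithmically many values of every attribute. A box is addressed by prefixes of the hashes of these values. All relations keep the boxes that lie along a common set of random paths. Two relations may address the same value at very different depths, which gives a sampled match a large weight. However, the shallower box contains few values, so such a match is correspondingly rare. The edge-cover condition makes these two effects cancel.

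Several ingredients are borrowed. Finding heavy values at successive sampling levels is due to Indyk and Woodruff [24], and unbiased weighting of the levels appears in [25]. Partitioning relations by degree is standard in join evaluation [26]. Our handling of windows adapts the layered, periodically restarted sketches of [1, 3, 34]. The new parts are the one-pass box decomposition and its moment bound for arbitrary joins.

Section 3 treats streams with a known norm budget, and Section 4 treats general sliding windows. Section 5 gives the lower bounds. These also show that the $1/\epsilon$ rate of [1, 2] is impossible under entrywise arrival. Table 1 compares the results.

**Table 1.** Space in words, with $d=d_x+d_y$ and logarithmic factors omitted.

| Method | Input and task | Windows | Query-time predicates | Space |
|---|---|---|---|---|
| [1, 2, 4] | AMM, matched columns | yes | no | $d/\epsilon$ |
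| [11] | AMM, entrywise | no | no | $d/\epsilon^2$ |
| [11] with checkpoints | AMM, entrywise | yes | no | $d/\epsilon^4$ |
| [7, 8, 10] | joins, all $p_a=2$ | no | no | $1/\epsilon^2$ |
| Theorem 3 | AMM, entrywise, no cancellation | yes | yes | $d/\epsilon^2$ |
| Theorem 2 | all joins, distinct keys where $p_a>2$ | yes | yes | $1/\epsilon^{p}$ |

## 2 Preliminaries

### 2.1 Notations and Basic Concepts

A *join query* has $q\ge2$ relations and join attributes $1,\dots,k$. Relation $a$ uses a nonempty set $V_a\subseteq[k]$. We put $s=\sum_a|V_a|$.

Rational exponents $p_1,\dots,p_q\in[1,\infty)$ are *admissible* if their reciprocals form a fractional edge cover:
$$\sum_{a:\,v\in V_a}\frac1{p_a}\ge1\qquad\text{for every }v\in[k].\tag{1}$$
Let $p=\max\{2,p_1,\dots,p_q\}$ and $r=p/(p-1)\in(1,2]$. The query and the exponents are constants.

At each time step, each relation receives at most one *update*. An update $e$ of relation $a$ has a key in $[n]^{V_a}$, a weight $w(e)\in\{1,\dots,R\}$, a timestamp and a payload. The payload holds all non-join attributes. An update fits in $O(1)$ words.

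For a set $E$ of updates of relation $a$, let $f_E(t)$ be the total weight of those with key $t$. The *mass* of $E$ is
$$\mu_a(E)=\|f_E\|_{p_a}^{p_a}.$$
Mass is monotone under inclusion, and it is additive over sets that share no key.

Updates $e_1,\dots,e_q$, one from each relation, *match* if their keys agree on all shared attributes. For a function $\varphi$ of $q$ updates with $|\varphi|\le1$, define
$$J_\varphi(E_1,\dots,E_q)=\sum_{\substack{e_a\in E_a\\ e_1,\dots,e_q\text{ match}}}\varphi(e_1,\dots,e_q)\prod_a w(e_a).$$
The function $\varphi$ may compare keys, timestamps and payloads across relations in any way.

Under (1), the generalized Hölder inequality [21, 22] gives $|J_\varphi|\le\prod_a\|f_{E_a}\|_{p_a}$. For unit weights and distinct keys, this is the AGM bound $\prod_a|E_a|^{1/p_a}$ of the cover [23]. For two relations with $p_1=p_2=2$, it is the Cauchy–Schwarz bound underlying AMM.

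The notation $\tilde O$ hides powers of $\log(2nNR/(\epsilon\delta))$ whose degree depends on the query. Here $N$ is the window length and $\delta$ is the failure probability. For AMM, it also hides powers of $\log(d_x+d_y)$.

### 2.2 Problem Definition

**Definition 1 (Join Aggregation over a Sliding Window).** A query at time $T$ specifies $\varphi$ and start times $\tau_a>T-N$. Let $W_a$ be the updates of relation $a$ with timestamps in $[\tau_a,T]$. A sketch gives an *$(\epsilon,\delta)$-approximation* if its answer $\hat J$ satisfies
$$\bigl|\hat J-J_\varphi(W_1,\dots,W_q)\bigr|\le\epsilon B,\qquad B=\prod_a\|f_{W_a}\|_{p_a},$$
with probability at least $1-\delta$. This must hold for every stream and query fixed independently of the sketch's randomness.

**Condition (U).** If $p_a>2$, then any $N$ consecutive updates of relation $a$ have distinct keys.

Relations with $p_a\le2$ may repeat keys freely.

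### 2.3 Meters and Detectors

A *meter* reads a fixed sequence of at most $N$ updates. After each update it reports a number in $[\mu,2\mu]$, where $\mu$ is the mass read so far. All reports must be correct simultaneously with probability at least $1-\eta$.

For $1\le p_a\le2$, a meter with $\operatorname{polylog}(nNR/\eta)$ space and update time follows from constant-factor moment estimation [6, 27], using medians and a union bound. The space includes the random seed. For $p_a>2$ and distinct keys, the mass is $\sum_e w(e)^{p_a}$, so it suffices to add the rounded-up terms.

Meters arranged in a Count-Min table [28] give the following tool.

**Lemma 1 (Detector).** Fix an attribute $v$, a threshold $\theta>0$ and an integer $K\ge1$. Consider a fixed sequence of at most $N$ updates with mass at most $K\theta$, and with distinct keys if $p_a>2$. Let $\mu_e$ be the mass of the updates up to and including $e$ that share $e$'s value of $v$. There is a *detector* that labels each arriving update heavy or light so that, with probability at least $1-\eta$, for all $e$,
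$$e\text{ heavy}\ \Rightarrow\ \mu_e\ge\theta/4,\qquad e\text{ light}\ \Rightarrow\ \mu_e<\theta.$$
Its space and update time are $K\operatorname{polylog}(KnNR/\eta)$, whether or not the mass bound holds.

### 2.4 Averaging Heavy-Tailed Estimates

We use the inequality of von Bahr and Esseen [29]. If $Y_1,\dots,Y_m$ are independent with mean zero and $1\le r\le2$, then
$$\mathbb E\Bigl|\sum_iY_i\Bigr|^r\le2\sum_i\mathbb E|Y_i|^r.\tag{2}$$

## 3 Our Solution

In this section nothing expires. Relation $a$ receives a sequence $E_a$ of at most $N$ updates and knows a *budget* $M_a$ with $\mu_a(E_a)\le M_a\le2^b$. The parameters are
$$b=\lceil p\log_2(NR)\rceil+1,\qquad D=k\,2^{(b+1)k},\qquad \eta=\frac{\delta}{4qD},\qquad K=2\lceil\log_2(1/\eta)\rceil,$$
$$\Gamma=(b+1)^s(4K^2)^s(4K)^k,\qquad m_1=\lceil(16\Gamma/\epsilon)^p\rceil,\qquad m_2=\lceil8\ln(2/\delta)\rceil.$$
Thus $b$, $K$ and $\Gamma$ are $\tilde O(1)$, and $m=m_1m_2=\tilde O(\epsilon^{-p})$.

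### 3.1 Algorithm Description

We first describe a large conceptual tree. Section 3.2 shows that only a small part of it needs to be stored.

**Sketch Structure.** For each attribute $v$, independently choose a $K$-wise independent hash function $h_v:[n]\to\{0,1\}^b$. All relations share these functions. Each relation handles its attributes in increasing order.

A *stage* for attribute $v$ with budget $M$ is a complete binary tree of depth $b$. A node at depth $\ell$ is named by a string of $\ell$ bits. It has threshold $\theta=2^{-\ell}M$ and an independent detector with parameters $(v,\theta,K,\eta)$.

Every node also has a *successor*. If the relation has another attribute, the successor is a stage for its next attribute, with budget $\min\{M,K\theta\}$. Otherwise, the successor is a *box*. The tree of relation $a$ begins with a stage for its first attribute, with budget $M_a$. It has at most $D$ nodes.

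The *address* of a node lists its own name and the names of the nodes through which the earlier stages were left. A box inherits the address of its node. A box of relation $a$ therefore has one string for each $v\in V_a$. We call their lengths the *depths* of the box.

**Update Algorithm.** An update follows its hash until it is declared heavy, and then moves to the next attribute.

> **Algorithm 1: COS.Update$(e)$**
>
> 1. Start at the root of the first stage.
> 2. At a node of depth $\ell$ for attribute $v$, give $e$ to the detector.
> 3. If $e$ is heavy or $\ell=b$, then $e$ *exits* at this node and goes to its successor.
> 4. Otherwise, go to the child selected by bit $\ell+1$ of $h_v(i)$, where $i$ is $e$'s value of $v$.
> 5. Repeat Steps 2–4 until $e$ reaches a box, and put it there.

Each update ends in exactly one box. Updates with the same key may end in different boxes. Let $\omega(\beta)$ be the total weight in box $\beta$.

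**Lemma 2 (Box Decomposition).** Assume that keys are distinct wherever $p_a>2$. With probability at least $1-\delta/2$, all $q$ trees have the following properties.

1. The updates exiting at any one node have at most $4K$ distinct values of that node's attribute.
2. Every box $\beta$ of relation $a$, with depths $(\ell_v)_{v\in V_a}$, satisfies
$$\omega(\beta)\le(4K^2)^{|V_a|}\bigl(2^{-\sum_v\ell_v}M_a\bigr)^{1/p_a}.$$

**Query Algorithm.** A *probe* is a tuple $z=(z_1,\dots,z_k)$ of independent uniform $b$-bit strings. A node or box *lies on* $z$ if every string in its address is a prefix of the corresponding $z_v$.

At initialization we draw $m$ independent probes, shared by all relations. For every probe and every nonempty box $\beta$ on it, we keep an independent sample from $\beta$. This sample equals $e$ with probability $w(e)/\omega(\beta)$.

A *depth pattern* $\boldsymbol\ell$ assigns a depth $\ell_{a,v}\in\{0,\dots,b\}$ to each pair with $v\in V_a$. Write
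$$\ell_v^+=\max_{a:\,v\in V_a}\ell_{a,v},\qquad \ell_v^-=\min_{a:\,v\in V_a}\ell_{a,v}.$$
A probe and a pattern identify one box $\beta_a$ in each relation. If these boxes are nonempty and their samples $e_1,\dots,e_q$ match, set
$$Z_{\boldsymbol\ell}=2^{\sum_v\ell_v^+}\,\varphi(e_1,\dots,e_q)\prod_a\omega(\beta_a).\tag{3}$$
Otherwise, set $Z_{\boldsymbol\ell}=0$.

> **Algorithm 2: COS.Query$(\varphi)$**
>
> 1. For each probe, compute $Z=\sum_{\boldsymbol\ell}Z_{\boldsymbol\ell}$.
> 2. Divide these values into $m_2$ groups of size $m_1$.
> 3. Return the median of the group averages.

The following lemma is the main step of the analysis.

**Lemma 3 (One Probe).** Suppose (1) holds. Fix hash functions and detector coins for which the conclusions of Lemma 2 hold. Over the choice of one probe and its samples,
$$\mathbb EZ=J_\varphi(E_1,\dots,E_q),\qquad(\mathbb E|Z|^r)^{1/r}\le\Gamma\prod_aM_a^{1/p_a}.$$

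### 3.2 A Fast Update Algorithm

**Live Nodes.** Call a node or box *live* if it lies on some probe. In one relation, a probe contains at most $k(b+1)^k$ nodes and $(b+1)^k$ boxes. We build a search tree of the live addresses once, in $\tilde O(m)$ time and space.

Every node on the route to a live node is live. We may therefore discard an update as soon as it leaves the live nodes, without changing what any live node or box receives. Detectors and boxes are allocated on first use. An update visits at most $k(b+1)$ detectors, however many probes there are.

**Buffered Sampling.** A box on $c$ probes needs $c$ samples. It stores its total weight and buffers up to $c$ new updates. The buffer is flushed when it is full or when a query arrives.

At a flush, each sample is independently replaced with probability equal to the buffer's share of the box's total weight. Its replacement is an independent draw from the buffer, proportional to weight. By induction on the flushes, the samples are independent and have the required distribution. A flush takes $\tilde O(c)$ time, so updates take $\tilde O(1)$ amortized time. The values of $c$ sum to at most $m(b+1)^k$.

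**Theoretical Analysis.** Combining these bounds with Lemmas 2 and 3 gives the following result. Proofs are in Appendix A.

**Theorem 1.** Let the exponents be admissible. Let each $E_a$ have at most $N$ updates and mass at most $M_a\le2^b$, with distinct keys if $p_a>2$. For every fixed $\varphi$ with $|\varphi|\le1$, COS estimates $J_\varphi(E_1,\dots,E_q)$ within $\epsilon\prod_aM_a^{1/p_a}$ with probability at least $1-\delta$. It uses $\tilde O(\epsilon^{-p})$ words per relation and $\tilde O(1)$ amortized update time. Initialization and queries take $\tilde O(\epsilon^{-p})$ time, counting an evaluation of $\varphi$ as one step.

## 4 General Sliding-Window Model

Expiration can now be expressed as a predicate on timestamps. It remains to cover each window by a few sketches whose budgets are comparable to its mass. The multi-layer sketch ML-COS does this separately for each relation.

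### 4.1 Algorithm Description

**Multi-Layer Sketch Structure.** Layer $j\in\{1,\dots,b\}$ divides the relation's stream into consecutive *runs*. Each run has a fresh meter and a COS sketch with budget $2^j$. A layer retains its current run, its previous run, and the timestamp of the last update in any discarded run. All runs use the same hash functions $h_v$ and the same probes.

**Update Algorithm.**

> **Algorithm 3: ML-COS.Update$(e)$**
>
> In every layer $j$:
>
> 1. Give $e$ to the current run's meter.
> 2. If the reading is at most $2^j$, give $e$ to the run's COS sketch.
> 3. Otherwise, store $e$ explicitly as the run's *overflow update*.
> 4. If the run has overflowed or contains $N$ updates, close it. It replaces the previous run, and an empty run begins.

**Query Algorithm.** If some $W_a$ is empty, return zero. Otherwise, for each relation choose the lowest layer in which no discarded run meets $W_a$.

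The chosen layer supplies at most three *parts*: its two COS sketches, and the previous run's overflow update if that update lies in $W_a$. For an overflow update $e$, build a COS sketch at query time. Its budget is the power of two in $[w(e)^{p_a},2w(e)^{p_a})$.

Multiply $\varphi$ by the indicator that every $e_a$ lies in $W_a$. Run Algorithm 2 on each choice of one part per relation, and add the answers.

**Theoretical Analysis.** We run COS with accuracy $\epsilon/12^q$ and failure probability $\delta/(2\cdot3^q)$. Each run's meter has failure probability $\delta/(4qbN)$.

**Theorem 2.** Fix any join query and admissible exponents, and assume (U). ML-COS gives an $(\epsilon,\delta)$-approximation for join aggregation over a sliding window. It uses
$$\tilde O\bigl(\epsilon^{-\max\{2,p_1,\dots,p_q\}}\bigr)$$
words per relation in the worst case, including random seeds. After $\tilde O(\epsilon^{-p})$ initialization time, its amortized update time is $\tilde O(1)$. A query takes $\tilde O(\epsilon^{-p})$ steps. The relations share a seed but exchange no information before the query.

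### 4.2 Matrix Products and Other Instances

**Entrywise AMM.** Let $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$. A time step either is idle or adds a nonzero integer of magnitude at most $R$ to one entry. Let $X_W$ and $Y_W$ be the sums of the updates in the last $N$ steps.

The window has *no cancellation* if its updates to any one entry have the same sign. This includes nonnegative counts, as well as signed matrices whose entries arrive once each in arbitrary order.

**Theorem 3.** There is a sketch with $\tilde O((d_x+d_y)/\epsilon^2)$ words and $\tilde O(1)$ amortized update time that has the following guarantee. For any fixed window without cancellation, it gives entrywise access to a matrix $C$ such that, with probability at least $1-\delta$,
$$|C_{ij}-(X_WY_W^T)_{ij}|\le\epsilon\,\|(X_W)_{i,:}\|_2\,\|(Y_W)_{j,:}\|_2\qquad\text{for all }i,j.$$
In particular, $\|C-X_WY_W^T\|_F\le\epsilon\|X_W\|_F\|Y_W\|_F$. The same error bounds hold if a fixed predicate, revealed at query time, restricts which pairs of updates contribute to the product.

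For the unrestricted product, truncating the SVD of $C$ gives factors with $\lceil1/\epsilon\rceil$ columns and spectral error at most $3\epsilon\|X_W\|_F\|Y_W\|_F$. This is the output format of [1]. The space bound does not count this optional postprocessing.

**Joins with repeated keys.** If every join attribute occurs in at least two relations, then $p_1=\dots=p_q=2$ is admissible and (U) is vacuous. All such joins therefore admit $\tilde O(\epsilon^{-2})$-word sliding-window sketches with arbitrary query-time predicates.

**Graph patterns.** Let $H$ be a fixed $g$-regular graph on $k$ vertices, where $g\ge2$, and consider a stream of distinct edges. Use one relation for each edge of $H$, insert both orientations of every stream edge, and set all $p_a=g$. For a window of $N$ edges, $B\le(2N)^{k/2}$.

Taking $\varphi$ to enforce distinct vertices, we count labeled copies of $H$ within $\epsilon N^{k/2}$ using $\tilde O(\epsilon^{-g})$ words. Any condition on edge labels or arrival order can be added at query time. For $K_4$ the error is $\epsilon N^2$, whereas the product of the $\ell_2$ norms has order $N^3$.

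## 5 Space Lower Bound

The following bounds apply to randomized algorithms that answer each query correctly with probability at least $2/3$. They hold even if all relations are processed together and the window is always the last $N$ steps. Below, $c_0$ is a sufficiently large constant.

**Theorem 4 (Optimal Exponent).** Fix any join query and admissible exponents, and let $\epsilon\le1/c_0$.

1. If $n,N\ge c_0\epsilon^{-p}\log(2R)$, join aggregation under (U) requires $\Omega(\epsilon^{-p})$ bits. If some $p_a\ge2$, it requires $\Omega(\epsilon^{-p}\log(2R))$ bits, even with $\varphi\equiv1$ and distinct keys.
2. If $n,N\ge c_0(d_x+d_y)\epsilon^{-2}\log(2R)$, entrywise AMM with spectral error $\epsilon\|X_W\|_F\|Y_W\|_F$ requires $\Omega((d_x+d_y)\epsilon^{-2}\log(2R))$ bits. This holds even for nonnegative entries that arrive once each.

Part 2 is a sliding-window counterpart of the turnstile lower bound of Clarkson and Woodruff [11]. Part 1 also explains why cover weights must be positive: the required exponent diverges as a weight tends to zero.

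**Theorem 5 (Necessity of the Hypotheses).** Let $\epsilon=1/8$ and $n\ge N$. Let all weights be one and $\varphi\equiv1$.

1. If the exponents are admissible but a relation with $p_a>2$ may repeat keys, then $\Omega(N^{1-2/p_a}/\log N)$ bits are required.
2. If an attribute $v$ occurs in at least two relations and $\sigma=\sum_{a:\,v\in V_a}1/p_a<1$, then $\Omega(N^{1-\sigma})$ bits are required, even with distinct keys.

## 6 Conclusion

We determined, up to logarithmic factors, the space needed for sliding-window join aggregation under (U), with error measured by any positive fractional edge cover. Entrywise AMM without cancellation follows as a special case. The logarithmic factors grow with the size of the query, and we have not evaluated an implementation. Reducing these factors is the main remaining problem.

## A Proofs

### A.1 Proof of Lemma 1

Use $\rho=\lceil\log_2(2N/\eta)\rceil$ independent rows. Each row hashes the values of $v$ into $8K$ buckets with a universal hash function. Every bucket has a meter with failure probability $\eta/(16K\rho)$. Insert $e$ into its bucket in every row, and declare it heavy if all $\rho$ readings are at least $\theta$.

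All meters are correct with probability at least $1-\eta/2$. In that event every reading for $e$ is at least $\mu_e$, so a light update has $\mu_e<\theta$.

Fix a value and a row. The other values in its bucket have expected final mass at most $K\theta/(8K)=\theta/8$. By Markov's inequality, this mass exceeds $\theta/4$ with probability at most $1/2$. Hence, except with probability $N2^{-\rho}\le\eta/2$, every value has a row where it is at most $\theta/4$.

If $\mu_e<\theta/4$, the reading in that row is at most $2(\mu_e+\theta/4)<\theta$. The update is then light. ∎

### A.2 Proof of Lemma 2

We define two bad events for each node of the conceptual trees. Consider a node at depth $\ell$, with threshold $\theta$, in a stage for attribute $v$ with budget $M$. Let $E$ be the input to the stage, and let $E_i$ consist of its updates with value $i$. Define
$$\xi_i=\frac{\min\{\mu_a(E_i),2\theta\}}{2\theta}\cdot\mathbf 1[\text{the node's name is a prefix of }h_v(i)].$$

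**The first bad event** is that $\mu_a(E)\le M$ but $\sum_i\xi_i>K/2$.

The sequence $E$ depends only on earlier attributes' hashes and earlier stages' detectors. It is therefore independent of $h_v$. Condition on $E$, and suppose $\mu_a(E)\le M$. The variables $\xi_i\in[0,1]$ are $K$-wise independent, and
$$\sum_i\mathbb E\xi_i\le\frac{2^{-\ell}M}{2\theta}=\frac12.$$

We use the symmetric-polynomial argument of [30]. Put $u=K/2$, and let $S_j$ be the $j$th elementary symmetric polynomial in the $\xi_i$. If $\sum_i\xi_i\ge u$, then for $1\le j\le u$,
$$jS_j=\sum_{|I|=j-1}\Bigl(\prod_{i\in I}\xi_i\Bigr)\sum_{i\notin I}\xi_i\ge(u-j+1)S_{j-1}.$$
Multiplying these inequalities gives $S_u\ge1$. By $u$-wise independence, $\mathbb ES_u\le2^{-u}/u!$. The first bad event thus has probability at most $2^{-u}\le\eta$.

**The second bad event** is that the node's input has mass at most $K\theta$ but its detector fails. This input is independent of the detector's own coins. By Lemma 1, the event has probability at most $\eta$.

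A union bound excludes all bad events with probability at least $1-2qD\eta=1-\delta/2$. Assume that none occurs.

**Bounding the loads.** We show by induction that every stage receives mass at most its budget, and that every node receives mass at most $K$ times its threshold. The first stage satisfies this by assumption. The root of a stage satisfies it because its threshold equals the stage's budget.

Consider a non-root node with threshold $\theta$. Its parent has threshold $2\theta$ and, by induction, a correct detector. For a value $i$ that reaches the node, take the last such update. The parent declared it light. All updates with value $i$ that reach the node had reached the parent by then, so their mass is less than $2\theta$. Their mass is also at most $\mu_a(E_i)$.

Different values share no key. The node therefore receives total mass at most $2\theta\sum_i\xi_i\le K\theta$. Finally, the updates exiting at a node form a subset of both the node's input and the stage's input. Their mass is at most $\min\{M,K\theta\}$, which completes the induction.

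**The two properties.** A value that exits at a node has mass at least $\theta/4$ in that node's input. For a heavy update, this is the detector's guarantee. At depth $b$, it follows from $\theta\le1$ and $w(e)\ge1$. Since the input has mass at most $K\theta$, at most $4K$ values exit. This is property 1.

A box of relation $a$ consequently contains at most $(4K)^{|V_a|}$ keys. Applying the load bound once per stage shows that its mass is at most $K^{|V_a|}2^{-\sum_v\ell_v}M_a$. The weight of each key is at most the $p_a$th root of this mass. Summing over keys and using $p_a\ge1$ gives property 2. ∎

### A.3 Proof of Lemma 3

After the conditioning, the contents of all conceptual boxes are fixed. They do not depend on the probe.

**Expectation.** Fix matching updates $e_1,\dots,e_q$, with value $t_v$ for attribute $v$. Their boxes $\beta_a$ determine a unique pattern $\boldsymbol\ell$. For attribute $v$, every string in their addresses is a prefix of $h_v(t_v)$.

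All these boxes therefore lie on $z$ exactly when $z_v$ and $h_v(t_v)$ agree on their first $\ell_v^+$ bits, for every $v$. This has probability $2^{-\sum_v\ell_v^+}$. Given that event, the samples are $e_1,\dots,e_q$ with probability $\prod_aw(e_a)/\omega(\beta_a)$.

By (3), the expected contribution of this match is $\varphi(e_1,\dots,e_q)\prod_aw(e_a)$. Summing over matches gives $\mathbb EZ=J_\varphi$.

**Size of one term.** Fix a pattern, and put
$$\Delta_v=\ell_v^+-\ell_v^-,\qquad\Delta=\sum_v\Delta_v,\qquad B'=\prod_aM_a^{1/p_a}.$$
Every depth for attribute $v$ is at least $\ell_v^-$, and one equals $\ell_v^-+\Delta_v$. By (1) and $p_a\le p$,
$$\sum_{a:\,v\in V_a}\frac{\ell_{a,v}}{p_a}\ge\ell_v^-+\frac{\Delta_v}{p}.$$
Property 2 of Lemma 2 now gives
$$|Z_{\boldsymbol\ell}|\le(4K^2)^sB'\,2^{\sum_v(\ell_v^+-\ell_v^--\Delta_v/p)}=(4K^2)^sB'\,2^{\Delta/r}.\tag{4}$$

**Probability of a nonzero term.** For each $v$, fix a relation $a(v)$ attaining $\ell_v^-$. The probe and the pattern select one node for attribute $v$ in that relation, on the route to $\beta_{a(v)}$. Let $Q_v$ be the set of values exiting at this node. Property 1 gives $|Q_v|\le4K$.

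All relations handle attributes in increasing order. Hence $Q_v$ is determined by $z_1,\dots,z_{v-1}$ and the first $\ell_v^-$ bits of $z_v$.

Let $A_v$ be the event that $z_v$ agrees with $h_v(i)$ on its first $\ell_v^+$ bits for some $i\in Q_v$. This event depends only on $z_1,\dots,z_v$. After the bits determining $Q_v$ are revealed, the next $\Delta_v$ bits of $z_v$ are still uniform. Thus
$$\Pr[A_v\mid z_1,\dots,z_{v-1}]\le4K\,2^{-\Delta_v}.$$

If $Z_{\boldsymbol\ell}\ne0$, the samples match. Their common value of $v$ belongs to $Q_v$. It also occurs in a box on $z$ with depth $\ell_v^+$, so $A_v$ holds. Multiplying the conditional probabilities gives
$$\Pr[Z_{\boldsymbol\ell}\ne0]\le(4K)^k2^{-\Delta}.\tag{5}$$

**Combining the bounds.** The powers of two in (4) and (5) cancel in the $r$th moment:
$$\mathbb E|Z_{\boldsymbol\ell}|^r\le\bigl((4K^2)^sB'\bigr)^r(4K)^k.$$
There are $(b+1)^s$ patterns. Minkowski's inequality gives $(\mathbb E|Z|^r)^{1/r}\le\Gamma B'$. ∎

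### A.4 Proof of Theorem 1

Condition on hash functions and detector coins satisfying Lemma 2. The values $Z$ of different probes are then independent and identically distributed, because each probe has its own samples.

By Lemma 3, $Z-J_\varphi$ has mean zero and $L^r$ norm at most $2\Gamma B'$. For a group average $\bar Z$, inequality (2) gives
$$(\mathbb E|\bar Z-J_\varphi|^r)^{1/r}\le2^{1/r}m_1^{1/r-1}\cdot2\Gamma B'\le4m_1^{-1/p}\Gamma B'\le\epsilon B'/4.$$
By Markov's inequality, a group errs by more than $\epsilon B'$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-m_2/8}\le\delta/2$.

Adding the failure probability of Lemma 2 proves the error bound. The resource bounds follow from Section 3.2 and the $\tilde O(1)$ patterns per probe. Each $h_v$ is a random polynomial of degree less than $K$ over a sufficiently large binary field, truncated to $b$ bits. It takes $\tilde O(1)$ space and evaluation time. ∎

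### A.5 Proof of Theorem 2

Every retained nonempty run starts among the last $2N$ updates of its relation. For the analysis, assign independent meter coins in advance to every possible starting position in every layer. A union bound over $2qbN$ meters shows that all retained meters are correct with probability at least $1-\delta/2$.

Condition on all run-meter coins, and assume this event. The runs are now fixed independently of the COS randomness. Each COS sketch in layer $j$ receives at most $N$ updates, with mass at most $2^j$. Condition (U) supplies distinct keys where needed.

Suppose $W_a$ is nonempty, so that $1\le\mu_a(W_a)\le(NR)^p\le2^{b-1}$. Let $j$ be the least positive integer with $2^{j-1}\ge\mu_a(W_a)$. Then $j\le b$ and $2^j<4\mu_a(W_a)$.

We claim that no discarded run of layer $j$ meets $W_a$. Otherwise, $W_a$ would contain a discarded update and the whole previous run. If the previous run closed at length $N$, then $|W_a|>N$, which is impossible. If it overflowed, its mass exceeds $2^{j-1}\ge\mu_a(W_a)$, contradicting monotonicity.

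The query therefore selects a layer no higher than $j$. Its parts are disjoint, cover $W_a$, and have budgets at most $4\mu_a(W_a)$. After $\varphi$ is multiplied by the window indicators, the desired aggregate is exactly the sum over at most $3^q$ choices of parts.

By Theorem 1 and a union bound, with probability at least $1-\delta/2$ the total error is at most
$$3^q\cdot\frac{\epsilon}{12^q}\prod_a\bigl(4\mu_a(W_a)\bigr)^{1/p_a}\le\epsilon B.$$

Each relation retains at most $2b$ runs. They reuse the same table of live addresses, and their other storage is allocated on demand. The cost of discarding a run can be charged to its allocations. The resource bounds follow. ∎

### A.6 Proof of Theorem 3

Treat each row of $X$ and $Y$ as a relation whose only join attribute is the column index. An increment has its absolute value as weight and its sign in the payload. Maintain ML-COS for every row, with exponent $2$, failure probability $\delta/(d_xd_y)$, and common hash functions and probes. An update touches only one row's sketch.

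To obtain $C_{ij}$, query row $i$ of $X$ together with row $j$ of $Y$. Let $\varphi$ be the product of the two signs, multiplied by the predicate if there is one. The aggregate is the required matrix entry.

Without cancellation, the frequency vectors are the entrywise absolute values of the two rows. Theorem 2 and a union bound therefore give all the entrywise inequalities. Squaring and summing gives the Frobenius bound.

For the truncation claim, put $F=\|X_W\|_F\|Y_W\|_F$ and $l=\lceil1/\epsilon\rceil$. The nuclear norm of $X_WY_W^T$ is at most $F$, so $\sigma_{l+1}(X_WY_W^T)\le\epsilon F$. Weyl's inequality gives $\sigma_{l+1}(C)\le2\epsilon F$. The rank-$l$ truncation of $C$ is thus within $3\epsilon F$ of the product. ∎

### A.7 Proof of Theorem 4

We use two communication lower bounds, both valid with shared randomness and error $1/3$.

- **Indexing [31].** Alice holds $u$ bits, and Bob must recover a specified one. A one-way protocol needs $\Omega(u)$ bits.
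- **Gap-Hamming [32].** The players hold $x,y\in\{\pm1\}^u$ with $|\langle x,y\rangle|\ge\sqrt u$. Finding the sign of the inner product needs $\Omega(u)$ bits.

In each reduction, Alice sends the algorithm's memory to Bob. Let $G=\lfloor\log_2R\rfloor+1$.

**Part 1, when some $p_a\ge2$.** Choose $a$ with $p_a=p$. By (1), each of its attributes also occurs in another relation. Put $u=\lfloor(3\epsilon)^{-p}/2\rfloor$.

Alice holds bits $x_{g,i}$ for $0\le g<G$ and $i\in[u]$. She streams blocks in decreasing order of $g$, spending one step on each bit. If $x_{g,i}=1$, she gives relation $a$ an update of weight $2^g$ whose attributes all have the value $(g,i)$. Otherwise, the step is idle.

To recover $x_{g,i}$, Bob gives every other relation one unit update whose attributes all equal $(g,i)$. He then idles until the window begins at the first step of block $g$. At that time,
$$J_1=2^gx_{g,i},\qquad \epsilon B\le\epsilon\Bigl(u\sum_{j\le g}2^{jp}\Bigr)^{1/p}\le\epsilon2^g(2u)^{1/p}\le2^g/3.$$
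The answer determines the bit, so the memory has $\Omega(uG)$ bits.

**Part 1, when all $p_a<2$.** Here $p=2$, and keys may repeat. Put $u=\lfloor1/(4\epsilon^2)\rfloor$. Alice gives the first relation $u$ unit updates with a common key and payloads $(i,x_i)$. Bob gives every other relation one matching unit update and queries with $\varphi=x_iy_i$.

Then $J_\varphi=\langle x,y\rangle$ and $\epsilon B=\epsilon u\le\sqrt u/2$. This solves Gap-Hamming, so $\Omega(\epsilon^{-2})$ bits are required.

**Part 2.** Assume $d=d_x\ge d_y$. By the Gilbert–Varshamov bound, there is a code in $\{0,1\}^d$ with distance at least $d/4$ that encodes $\Omega(d)$ bits. Put $u=\lfloor(5\epsilon)^{-2}/2\rfloor$.

Alice encodes $\Omega(duG)$ bits as $uG$ codewords, divided into $G$ blocks of $u$. She scales block $g$ by $2^g$ and streams the blocks in decreasing order of $g$. Each codeword occupies a separate column of $X$ and takes $d$ steps, with idle steps for zeros.

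Bob selects a column $c$ in block $g$ and sets $Y_{1,c}=1$. He idles until the window begins with block $g$. The first column of $X_WY_W^T$ is now the selected scaled codeword. Its Euclidean error is at most the spectral error, which is at most
$$\epsilon\,2^g\sqrt{2ud}\le2^g\sqrt d/5.$$
Distinct scaled codewords are at distance at least $2^g\sqrt d/2$. Bob can therefore decode the column and recover any bit it encodes. Indexing gives the bound $\Omega(duG)$. ∎

### A.8 Proof of Theorem 5

**Part 1.** In promised multiparty disjointness, $t$ players hold subsets of $[u]$. These are either pairwise disjoint, or share one common element and are otherwise disjoint. One-way protocols require $\Omega(u/t)$ total communication [33].

Take $u=\lfloor N/3\rfloor$ and $t=\lceil u^{1/p_a}\rceil$, with $N$ large enough that $t\ge3$. The players successively insert their elements into relation $a$, using keys with all attributes equal. They run $O(\log u)$ independent copies of the algorithm and pass on the memories and the clock. All updates fit in one window, and
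$$\|f\|_{p_a}\le(u+t^{p_a})^{1/p_a}\le2t.$$

For each $i\in[u]$, the last player clones the memories and gives every other relation one update whose attributes all equal $i$. The aggregate is then $f(i)$. Taking medians estimates all these frequencies within $t/4$, with probability at least $2/3$.

This distinguishes frequency $t$ from frequency at most one. If the algorithm uses $S$ bits, then $O(t(S+1)\log u)\ge\Omega(u/t)$. The claimed bound follows.

**Part 2.** Let $x,y\in\{\pm1\}^u$ be a Gap-Hamming instance, and put $c=\lceil(2u)^{\sigma/(1-\sigma)}\rceil$. Attribute $v$ takes values in $[u]\times\{\pm1\}\times[c]$. All other attributes are constant.

Alice inserts the values $(i,x_i,j)$ into one relation containing $v$. Bob inserts the values $(i,y_i,j)$ into a second. He inserts all $2cu$ values into every other relation containing $v$, and one update into each remaining relation. Then
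$$J_1=\frac c2\bigl(u+\langle x,y\rangle\bigr),\qquad B\le(2cu)^\sigma\le c.$$
Error $B/8$ determines $\langle x,y\rangle$ exactly, so $\Omega(u)$ bits are required. The stream has $O(cu)=O(u^{1/(1-\sigma)})$ steps. We may therefore choose $u=\Theta(N^{1-\sigma})$ so that the stream fits in the window and its values fit in $[n]$. ∎
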